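# Resummed Loop Corrections in ReLU Random Feature Models: Training Error and Generalization Gap in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic training error, test error, and generalization gap of ReLU random feature ridge regression in fixed input dimension. Inputs and weights are uniform on the sphere $S^d$, $d\ge2$. The sample size is proportional to the width $n$, and the kernel-level regularization is of order $n^{-3/d}$, so the inverse-width expansion has no small parameter. The limit is described by two coupled equations for two frequency-dependent effective ridges, each defined by kernel regression on a Poisson process in $\mathbb R^d$. These equations give the contribution of label noise and, for power-law targets, both the exponent and the prefactor of the scaling law. No concentration or universality hypothesis is made on the features. We also prove that the widely used Gaussian-equivalent formulas are incorrect in every fixed dimension $d\ge2$, and that their error for the noise part of the training error is exponentially small in $d$.

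## 1 Introduction

### 1.1 Random Feature Models in Fixed Dimension

A random feature model trains a linear readout on $n$ frozen random neurons (Rahimi and Recht, 2007). Kim (2026) computed the one-loop correction to its training error, test error, and generalization gap at fixed sample size and regularization. The experiments in that work use low-dimensional inputs. They show a width–regularization boundary beyond which the correction loses accuracy.

We ask what the errors are once the effective dimension of the kernel is comparable to both the width and the sample size. Finite width then changes the risk at leading order. This is also the regime in which random features serve as a model for neural scaling laws.

### 1.2 An Effective-Medium Perspective on Resummation

The standard answer replaces the sampled eigenfunctions by independent Gaussian variables. Only planar diagrams survive, and their sum renormalizes the ridge by a scalar.

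In fixed dimension this replacement misses a local effect. A sample point has a bounded number of neighbors at the resolution of the predictor, and their random positions do not average out. The same holds for a neuron and its neighbors in weight space. Nonplanar diagrams within either sample therefore survive.

The model is nevertheless solvable, because the kink of a neuron is spread along an entire great subsphere of inputs. For $d\ge2$, we show that this suppresses the diagrams in which the two samples cross. Each sample then sees the other as a deterministic medium with a frequency-dependent response.

### 1.3 Relation to Deterministic Equivalents and Scope

Exact asymptotics for nonlinear features are known when $d\to\infty$, in proportional and polynomial scalings (Mei and Montanari, 2022; Hu, Lu and Misiakiewicz, 2024). Formulas for general spectra have been derived for Gaussian features or under a Gaussian ansatz (Jacot et al., 2020; Maloney, Roberts and Sully, 2022; Simon et al., 2024; Oliveira and Paquette, 2026). Their dimension-free proofs assume concentration of quadratic forms in the eigenfunctions (Defilippis, Loureiro and Misiakiewicz, 2024; Wu et al., 2026).

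In fixed dimension, the results known to us give rates (Bach, 2017; Rudi and Rosasco, 2017). Limitations of purely spectral predictions for kernel regression were identified by Sollich and Halees (2002) and by Tomasini, Sclocchi and Wyart (2022).

Several ideas in the proof come from elsewhere. Kernel matrices on Poisson points are Euclidean random matrices (Mézard, Parisi and Zee, 1999; Bordenave, 2008). That a delocalized unitary can produce asymptotic freeness is the theme of Anderson and Farrell (2014). The algebra in Theorem 3.4 is a form of free subordination (Biane, 1998; Voiculescu, 2000). Proposition 2.1 adapts the golfing scheme of Gross (2011).

Our results concern one frozen hidden layer, uniform inputs and weights, and a positive scaled ridge. They do not cover $d=1$, where the decoupling argument fails. The limit is expressed through a Poisson functional for which we have no elementary closed form.

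### 1.4 Contributions

- We derive exact self-consistent equations for ReLU features in fixed dimension, equation (5), and prove that they have a unique solution.
- We obtain the limiting training error, test error, and gap, including the scaling-law constants for power-law targets (Theorem 3.5).
- We prove that Gaussian equivalence fails for every $d\ge2$ (Theorem 4.1).
- We prove that its error for the degrees of freedom and the noise part of the training error is exponentially small in $d$ (Theorem 4.2).

## 2 Preliminaries

### 2.1 Model and problem setting

Fix $d\ge2$. Let $x_1,\dots,x_N,w_1,\dots,w_n$ be independent and uniform on $S^d\subset\mathbb R^{d+1}$. Put $\phi(x)=((w_i\cdot x)_+)_{i\le n}$, and let $\Phi$ have rows $\phi(x_j)^\top$. The labels are $y_j=y(x_j)+\varepsilon_j$, with independent centered noise of variance $\sigma^2$. The predictor and its errors are
$$
f(x)=\tfrac1n\phi(x)^\top\Phi^\top\big(\tfrac1n\Phi\Phi^\top+\gamma I\big)^{-1}\mathbf y,
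$$
$$
\mathcal E_{\rm tr}=\frac1N\sum_j(f(x_j)-y_j)^2,\qquad
\mathcal E_{\rm test}=\sigma^2+\mathbb E_x(f(x)-y(x))^2 .
$$
Averaging over inputs, weights, and noise gives $\mathbb E\,\mathcal E_\bullet=B_\bullet+\sigma^2V_\bullet$ for $\bullet\in\{\mathrm{tr},\mathrm{test}\}$, where $B_\bullet$ is the noiseless error.

The kernel $(w\cdot x)_+$ acts on spherical harmonics of degree $k$ by a number $\varrho_k$. We have $\varrho_0,\varrho_1>0$ and $\varrho_k=0$ for odd $k\ge3$. For even $k\ge2$,
$$
\varrho_k=C_d(-1)^{k/2-1}\,\Gamma\big(\tfrac{k-1}2\big)\big/\Gamma\big(\tfrac{k+d+2}2\big)
$$
(Bach, 2017, Appendix D). The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the mean kernel are the $\varrho_k^2$, counted with multiplicity. Hence $\lambda_j\asymp j^{-a}$ with $a=1+3/d$. Throughout,
$$
n\to\infty,\qquad N/n\to\psi\in(0,\infty),\qquad \gamma/(n\lambda_n)\to\tau\in(0,\infty).\tag{1}
$$

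### 2.2 Rescaled geometry and local operators

Let $h=(|S^d|/2n)^{1/d}$, and let $dz$ be the uniform measure on $S^d$ of total mass $n$. Let $\mathcal H$ be the even subspace of $L^2(dz)$. We regard even functions as functions on projective space, with distances divided by $h$. Then $dz$ is the Riemannian volume, and balls of bounded radius converge to Euclidean balls.

A *multiplier* $g$ acts on degree $k$ by a number $g_k$. Its kernel is $n^{-1}\sum_k\dim_k\,g_kP_k(z\cdot z')$. Here $\dim_k\sim2k^{d-1}/(d-1)!$ is the multiplicity, and $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. By Schur's lemma, the mean of a rotation-covariant random operator is a multiplier.

For a sample $(z_j)$, let $S$ be evaluation at the sample, so that $S^*b=\sum_jb_j\delta_{z_j}$. Write $K_g=SgS^*$. For random operators and matrices we use
$$
\|A\|_p=\big(n^{-1}\mathbb E\operatorname{tr}|A|^p\big)^{1/p}.
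$$
Frequency integrals and their $L^p$ norms use the measure $d\nu=d\xi/(2\pi)^d$ on $\mathbb R^d$. We also write $\nu=\nu(\xi)$ for the measure of the ball of radius $|\xi|$.

The scaled feature matrix is
$$
F=\Phi/\sqrt{n\gamma}=S_XTS_W^*,\qquad T_k=\varrho_k\sqrt{n/\gamma}.
$$
Along even degrees with $hk\to|\xi|>0$,
$$
T_k^2\to t^2(\xi):=\tau^{-1}\nu^{-a}.
$$
Moreover $|T_k|\le C\bar t_k$, where $\bar t_k=(h(k+1))^{-(d+3)/2}$, and $|T_k|\ge\bar t_k/C$ for even $k$.

For multipliers on $\mathcal H$, we write $g_n\to g$ if the step functions equal to $(g_n)_k$ on $hk\le|\xi|<h(k+2)$ converge to $g$ in measure on bounded sets. A *symbol* is such a sequence that is uniformly bounded and vanishes outside a fixed bounded range of $hk$. A *profile* is a bounded, compactly supported radial function $\eta$. It defines the operator with kernel $\eta(\operatorname{dist}(z,z'))$.

The Mehler–Heine formula says that $P_k(\cos(h|z|))$ converges, locally uniformly as $hk\to|\xi|$, to the spherical average of $e^{i\xi\cdot z}$ (Szegő, 1975, Theorem 8.1.1). It has two consequences.

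- **(H1)** The kernel of a symbol converges locally uniformly to $\check g(z)=\int ge^{i\xi\cdot z}d\nu$. Also $\|g_n\|_p\to\|g\|_{L^p}$.
- **(H2)** The operator of a profile has bounded operator norm, and its multiplier converges locally uniformly to $\hat\eta$. This remains true for profiles that converge almost everywhere with a common bound and support. By Plancherel, no $L^2$ mass escapes to high frequencies. Thus $\|g_n-\eta\|_p\to\|g-\hat\eta\|_{L^p}$ for every symbol and $2\le p<\infty$.

A sequence of random operators on $\mathcal H$ is *local* if, for some fixed $L$, its kernel $A(z,z')$ has three properties: it vanishes beyond distance $L$; it is determined by the sample points within distance $L$ of $z$; and each of its moments is bounded uniformly in $n,z,z'$. Local operators are closed under products and expectations. Expanding the trace shows that their norms $\|\cdot\|_p$, $2\le p<\infty$, are bounded.

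A sequence is *quasi-local* if, for every $p\in[2,\infty)$ and $\epsilon>0$, it is eventually within $\epsilon$ of a local sequence in $\|\cdot\|_p$. By Hölder's and Jensen's inequalities, this class is also closed under products and expectations. It contains all symbols, by (H2).

Given a symbol $g$, choose a nonnegative profile $\ell$ of such small support that $\hat\ell$ is bounded below on the frequency range of $g$. Then
$$
Sg=(S\ell)(g/\ell),\tag{2}
$$
where $g/\ell$ is a symbol and $\ell S^*S\ell$ is local. In particular, $\|Sg\|_p$ and $\|K_g\|_p$ are bounded for $2\le p<\infty$.

### 2.3 Two a priori bounds

**Proposition 2.1 (Unbiased quadrature).** Consider a Poisson sample of intensity $\rho\,dz$, or an i.i.d. uniform sample of size asymptotic to $\rho n$. For every $e\in L^2(dz)$ there are random weights $b$ such that
$$
\mathbb E\,S^*b=e,\qquad \mathbb E\big[|b|^2+\|\bar t(S^*b-e)\|^2\big]\le C\|e\|^2 .
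$$

*Proof.* Let $j_*=\lfloor\log_4n\rfloor+1$. Take disjoint independent batches $j=1,\dots,j_*$ of expected sizes $\rho_jn$, with $\rho_j\ge2^{-j}/C$. Let $\chi_j$ project onto the longest initial block of degrees with total dimension at most $4^{-j}n$. Then
$$
\chi_{j_*}=0,\qquad \|\chi_j\|_2^2\le4^{-j},\qquad \|\bar t(1-\chi_j)\|_2^2\le C4^{3j/d}.
$$

Start with $e_1=e$. Give each point $z$ of batch $j$ the weight $e_j(z)/\rho_j$. Let $r_j$ be $e_j$ minus the resulting atomic measure, and put $e_{j+1}=\chi_jr_j$. Conditionally on the earlier batches, $r_j$ is centered. For every multiplier $g$,
$$
\mathbb E\|gr_j\|^2\le\rho_j^{-1}\|g\|_2^2\,\mathbb E\|e_j\|^2 .
$$
Hence $\mathbb E\|e_{j+1}\|^2\le C2^{-j}\mathbb E\|e_j\|^2$, so these quantities decay faster than any exponential.

Telescoping gives $e-S^*b=\sum_j(1-\chi_j)r_j$, a sum of martingale differences. The required expectation is therefore at most $C\sum_j2^j4^{3j/d}\,\mathbb E\|e_j\|^2\le C\|e\|^2$. ∎

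**Proposition 2.2 (Leverage moments).** Let $c\ge0$ be a symbol and $R=(I+K_c+FF^\top)^{-1}$. Every moment of $1/R_{11}$ is bounded in $n$. The bounds are uniform for bounded $\|c\|_1$ and locally uniform in $\psi,\tau$.

*Proof.* We use
$$
1/R_{11}=\min\{b^\top(I+K_c+FF^\top)b:\ b_1=1\}.
$$
Let $rh$ be the least angular radius such that $x_1$ lies in the convex cone of the other inputs within that radius. Placing small caps at the vertices of a regular simplex around $x_1$ gives $\Pr(r>r')\le Ce^{-r'^d/C}$ for $r'h\le1$. The event $rh>1$ is thus exponentially unlikely in $n$, and on it we use $1/R_{11}\le C+1/\gamma$.

Otherwise there is $b$, supported in the cap, with $b_1=1$, $\sum_jb_jx_j=0$, and $\sum_j|b_j|\le3$. The sum $\sum_jb_j(w\cdot x_j)_+$ vanishes unless $w^\perp$ meets the cap, and in that case it is $O(rh)$. Given the inputs, the number $Z$ of such neurons is binomial with mean $O(nrh)$. Since $\gamma\asymp h^3$,
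$$
1/R_{11}\le9(1+\|c\|_1)+Cr^2Z/(nh).
$$
The right side has bounded moments because $nh\to\infty$. ∎

## 3 Effective Formulation and Resummation

### 3.1 The Poisson effective ridge

A *spectrum* is a measurable radial function with $0\le u\le C|\xi|^{-d-3}$ for some $C$. Let $\Xi$ be a Poisson process of intensity $\rho$ in $\mathbb R^d$, with a point added at the origin.

If $u$ is bounded and compactly supported, the matrix $K_u=(\check u(p-p'))_{p,p'\in\Xi}$ is positive semidefinite and almost surely has square-summable columns. Let $R_u=(I+K_u)^{-1}$ on $\ell^2(\Xi)$, using the Friedrichs extension. For a general spectrum, let $R_u$ be the decreasing strong limit of the resolvents of $u\mathbf 1_{1/M\le|\xi|\le M}$. Define
$$
m_u(\xi)=\rho\,\mathbb E\sum_{p\in\Xi}R_u(0,p)e^{-i\xi\cdot p},
\qquad
\mathcal K_\rho[u]=\frac1{m_u}-u .\tag{3}
$$
The terms $p\ne0$ are read as an $L^2$ Fourier transform. Indeed, by Mecke's formula and Jensen's inequality, they define a density whose $L^2$ norm is at most $\rho^{3/2}(\mathbb E|R_u\delta_0|^2)^{1/2}$.

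We call $\mathcal K_\rho[u]$ the *effective ridge*: the mean response of kernel regression at frequency $\xi$ is $um_u=u/(u+\mathcal K_\rho[u])$.

Until the last step of Theorem 3.4, the samples on the sphere are also taken to be Poisson.

**Proposition 3.1 (Local limit).** Let $u_n\to u$ be a nonnegative symbol, and let $R=(I+K_{u_n})^{-1}$ for a sample of intensity $\rho$.

1. The diagonal entry of $R$ at a point added to the sample converges in law to $R_u(0,0)$.
2. The multiplier $\mathbb E[S^*RS]$ converges to $m_u$.
3. The operator $gS^*RSg$ is quasi-local for every symbol $g$.

Furthermore, if spectra $u_j$ converge to $u$ in measure under a common bound $C|\xi|^{-d-3}$, then $R_{u_j}\delta_0\to R_u\delta_0$ in mean square and $m_{u_j}\to m_u$ in measure.

*Proof.* Write $K=K_{u_n}$ and fix $\epsilon\in(0,1)$. Choose a continuous profile $\eta$ that is close to $\check u$ in $L^2$ and has $\eta(0)=\check u(0)$. Form its kernel matrix. Set to zero the rows and columns of points having more than $D_0$ points within the range of $\eta$, and call the result $\tilde K$. By Campbell's formula and (H2), we can choose $\eta$ and then $D_0$ so that $\limsup\|K-\tilde K\|_2\le\epsilon$.

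The operator norm of $\tilde K$ has a deterministic bound $L_0$. Choose a polynomial $q$ within $\epsilon/(1+L_0)$ of $(1+x_+)^{-1}$ on $[-L_0,L_0]$, and put $\tilde R=q(\tilde K)$. This matrix has norm at most $2$. It has finite range, and its entries are determined locally. We have
$$
(I+K)\tilde R-I=(K-\tilde K)\tilde R+\big[(I+\tilde K_+)\tilde R-I\big]-\tilde K_-\tilde R .
$$
Since $K\succeq0$, we also have $\|\tilde K_-\|_2\le\|K-\tilde K\|_2$. Therefore
$$
\limsup\|R-\tilde R\|_2\le\limsup\|(I+K)\tilde R-I\|_2\le C\epsilon .
$$

The same local rule defines $\tilde R$ on $\Xi$. Mecke's formula, local convergence of the sample, (H1), and Fatou's lemma give $\mathbb E|(I+K_u)\tilde R\delta_0-\delta_0|^2\le C\epsilon^2$. The vector $\tilde R\delta_0$ has finite support, so applying $R_u$ gives
$$
\mathbb E|(\tilde R-R_u)\delta_0|^2\le C\epsilon^2 .
$$

It now suffices to check the three claims for $\tilde R$. Claim 1 is local convergence. For claim 2, $\mathbb E[S^*\tilde RS]$ is a convergent constant plus a convergent profile. Replacing $\tilde R$ by $R$ changes the constant, and the $L^2$ norm of the remainder, by $O(\epsilon)$. For claim 3, use (2), the locality of $\ell S^*\tilde RS\ell$, and $\|R-\tilde R\|_p^p\le3^{p-2}\|R-\tilde R\|_2^2$.

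For two symbols, the same approximation gives $\|R-R'\|_2^2\to\rho\,\mathbb E|(R_u-R_{u'})\delta_0|^2$. Changing a symbol on $\{\nu\le\epsilon\}$ is a perturbation of rank at most $(\epsilon+o(1))n$. The resolvent identity controls the other frequencies. With $g=(u-u')\mathbf 1_{\nu>\epsilon}$, we obtain
$$
\big(\rho\,\mathbb E|(R_u-R_{u'})\delta_0|^2\big)^{1/2}\le\sqrt\epsilon+C\big(\|g\|_{L^1}+\|g\|_{L^2}\big).
$$
This extends to all spectra by truncation and proves the last assertion. ∎

At finite $n$, for a nonnegative multiplier $u$ of finite rank, put
$$
m=\mathbb E[S^*RS],\qquad \kappa[u]=m^{-1}-u,\qquad \alpha=S^*RS-m .
$$
We have $RK_uR=R-R^2$. For a unit harmonic $e$ of degree $k$, Cauchy–Schwarz gives $m_k^2\le\rho\,\mathbb E|RSe|^2$. Together these yield
$$
0\le\mathbb E[\alpha u\alpha]\le m-m^2/\rho-m^2u=m^2(\kappa[u]-1/\rho).\tag{4}
$$
This inequality will control both the effective equations and the resummation.

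**Proposition 3.2 (Effective equations).** Let $c\ge0$ be a continuous function of $|\xi|$ with compact support in $(0,\infty)$. There is a unique pair of spectra, up to null sets, satisfying
$$
\boxed{\;u=c+\frac{t^2}{\mathcal K_1[v]},\qquad v=\frac{t^2}{c+\mathcal K_\psi[u]}\;}\tag{5}
$$
Let $\chi$ project onto the even degrees with $1/M\le hk\le M$, where this window contains the support of $c$. The finite system obtained by using $T^2\chi$, $c(hk)$, and $\kappa$ in (5) also has a unique solution. This solution converges to $(u,v)$ as $n\to\infty$ and then $M\to\infty$.

*Proof.* Suppose $u\le C\bar t^2$. Take the weights $b$ of Proposition 2.1 for a unit harmonic $e$ of degree $k$. For every real $\theta$,
$$
m_k\ge\mathbb E\big[2\theta\langle Se,b\rangle-\theta^2b^\top(I+K_u)b\big]\ge2\theta-\theta^2(u_k+\Gamma),
$$
where $\Gamma$ does not depend on $n$, $k$, or $M$. Optimizing in $\theta$ and using (4) gives $1/\rho\le\kappa[u]\le\Gamma$.

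Along the path $ue^{\theta g}$, differentiation gives $\dot\kappa=m^{-2}\mathbb E[\alpha\dot u\alpha]$. By (4), $|\dot\kappa|\le\|g\|_\infty(\kappa-1/\rho)$. Thus, for $u,u'\le C\bar t^2$ with the same support,
$$
\sup\Big|\log\frac{\kappa[u]}{\kappa[u']}\Big|
\le\Big(1-\frac1{\rho\Gamma}\Big)\sup\Big|\log\frac u{u'}\Big| .
$$
To transfer these bounds to $\mathcal K_\rho$, truncate the spectra, average them over the intervals $[hk,h(k+2))$, and apply Proposition 3.1.

Every solution of (5) has $u\le c+t^2$ and $v\le\psi t^2$. Solutions therefore correspond to fixed points of
$$
\kappa_W\longmapsto\mathcal K_1\Big[\frac{t^2}{c+\mathcal K_\psi[c+t^2/\kappa_W]}\Big]
$$
on $\{1\le\kappa_W\le\Gamma\}$. This map is a contraction for the supremum distance between logarithms. So are its truncated and finite versions, with a common constant.

Start the iteration at $\kappa_W=1$. By Proposition 3.1, each iterate converges in measure as $n\to\infty$ and then $M\to\infty$. Since the iteration converges uniformly and geometrically, the fixed points converge too. ∎

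### 3.2 Decoupling of inputs and neurons

Put $U=\operatorname{sign}(T)\chi$. The sign alternates between consecutive even degrees, so $U$ is not a symbol. The following proposition is where $d\ge2$ is essential.

**Proposition 3.3 (Centered words vanish).** Let $A_1,\dots,A_p$, $p\ge1$, be centered and quasi-local, and set
$$
\mathcal W=UA_1UA_2\cdots A_pU .
$$
For every quasi-local $Z$, and every $R$ as in Proposition 3.1,
$$
\frac1n\mathbb E\operatorname{tr}(Z\mathcal W)\to0,\qquad
\frac1n\mathbb E\sum_j\big|(RS\mathcal WS^*R)_{jj}\big|\to0 .
$$

*Proof.* We first factor $U=Jg$, where $g$ is a symbol and $J$ is a multiplier of bounded operator norm with
$$
|J(z,z')|\le Ch^{(d-1)/2}\,\mathbf 1\{|z\cdot z'|\le Ch\}.\tag{6}
$$
For even $k\ge2$, Darboux's formula (Szegő, 1975, Theorem 8.21.8) gives, uniformly in $|\theta|\le1$,
$$
P_k(\sin\theta)=C_dk^{-\frac{d-1}2}\Big[(-1)^{k/2}\,\frac{\cos\big((k+\frac{d-1}2)\theta\big)}{(\cos\theta)^{(d-1)/2}}+O(1/k)\Big].
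$$
By the Funk–Hecke formula, any invariant kernel obeying (6) therefore has multiplier $O((hk)^{-(d-1)/2})$.

Let $\varphi\ge0$ be a nonzero smooth even function supported in $[-1/M,1/M]$. Let $J_0$ have kernel $h^{(d-1)/2}\varphi(z\cdot z'/h)$, and put $J=(-h^2\Delta_{S^d})^dJ_0$. Both kernels obey (6). The multiplier bound for $J$ controls the range $hk\ge1$. The bound for $J_0$, multiplied by $(h^2k(k+d-1))^d$, controls $hk\le1$. Hence $J$ has bounded operator norm.

On the window, with $r=hk$, the multiplier of $J$ is
$$
C(-1)^{k/2}r^{2d-(d-1)/2}\hat\varphi(r)+o(1),
$$
and $\hat\varphi>0$ there. This gives the factorization.

Absorb the factors $g$ into the $A_i$. For the second claim, also use (2) and absorb the factors $\chi/\ell$. By Hölder's inequality, we may then assume that $Z$ and the $A_i$ are local, that the $A_i$ are still centered, and that $R=\tilde R$. Both quantities are now bounded by an expression
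$$
n^{-1}\iint\mathbb E|Z'(z,z')\mathcal W(z,z')|\,dz\,dz',
$$
with $Z'$ local and $\mathcal W=JA_1J\cdots A_pJ$. By Cauchy–Schwarz, it suffices to prove
$$
\sup_{z,z'}\mathbb E|\mathcal W(z,z')|^2\le Ch^{d-1}.\tag{7}
$$

Expand the square. The integrand contains $2p+2$ kernels $J$ and the expectation of a product of $2p$ centered local kernels $A(z_i,z_i')$. That expectation is bounded. It vanishes unless each $z_i'$ is within distance $L$ of $z_i$. By Poisson independence, it also vanishes unless each $z_i$ is within distance $2L$ of another $z_{i'}$. The integration points thus form at most $p$ clusters of bounded diameter.

Fix the partition into clusters. Contract each cluster to a vertex, and treat $z,z'$ together as the root. The kernels $J$ connect this graph, so we may choose a spanning tree. By (6), each tree edge confines one new cluster to a band of volume $O(nh)=O(h^{1-d})$. The integral is therefore at most
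$$
C\,h^{(d-1)(p+1)}\,h^{(1-d)p}=Ch^{d-1}.
$$
This proves (7). ∎

**Theorem 3.4 (Limiting leverage law).** Assume (1), with the i.i.d. samples of Section 2.1. Let $c$ and $u$ be as in Proposition 3.2, and let $R=(I+K_c+FF^\top)^{-1}$. Then $R_{11}$ converges in law to $R_u(0,0)$ at intensity $\psi$.

*Proof.* **Step 1: an exact expansion.** Take independent Poisson samples of intensities $\psi$ and $1$, and replace $T$ by $T\chi$. All operators act on the range of $\chi$. Let $u,v$ solve the finite system, with effective ridges $\kappa_X,\kappa_W$. Write $S=S_X\chi$ and
$$
R_0=(I+K_u)^{-1},\quad m=(u+\kappa_X)^{-1},\quad \omega=c+\kappa_X,\quad G=(\omega+TS_W^*S_WT)^{-1}.
$$
Since $v=T^2/\omega$, the Woodbury identity gives
$$
G=\omega^{-1}-\omega^{-1}T\,S_W^*(I+S_WvS_W^*)^{-1}S_W\,T\omega^{-1}.
$$
Consequently $\mathbb EG=(\omega+T^2/\kappa_W)^{-1}=m$. Define
$$
\alpha=S^*R_0S-m,\qquad \beta=m^{-1}(G-m)m^{-1}=U\beta_0U .
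$$
By Proposition 3.1, both $\alpha$ and $\beta_0$ are centered and quasi-local.

Put $\Delta=G^{-1}-m^{-1}$, so that $R^{-1}=R_0^{-1}+S\Delta S^*$. Two applications of the resolvent identity give
$$
R=R_0+R_0SYS^*R_0,\qquad Y=-\Delta+\Delta S^*RS\Delta ,
$$
and $(1+\Delta(m+\alpha))Y=-\Delta$. The operator $1+\Delta m=G^{-1}m$ is invertible and satisfies $(1+\Delta m)\beta=-\Delta$. Hence $Y=\beta+\beta\alpha Y$, and for every $p$,
$$
Y=\sum_{j<p}(\beta\alpha)^j\beta+(\beta\alpha)^pY .\tag{8}
$$
By Proposition 3.3, each term of the sum contributes negligibly to the diagonal of $R-R_0$.

**Step 2: the remainder.** Let $\vartheta=1-1/(\psi\Gamma)<1$. Inequality (4) and the bound $G\omega G\preceq G$ give
$$
\mathbb E[\alpha u\alpha]\le\vartheta m^2\omega,\qquad
\mathbb E[\beta m^2\omega\beta]\le m^{-1}-\omega\le u .\tag{9}
$$
Consider $I_p=n^{-1}\mathbb E\operatorname{tr}[(\beta\alpha)^pu(\alpha\beta)^p]$. Replace the central factor $\alpha u\alpha$ by its mean. By cyclicity, the error is the trace of a centered word against $Z=\beta_0^2$, so it tends to zero. Apply the first bound in (9).

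The central factor is now $\beta m^2\omega\beta$, which we also replace by its mean. This is exact when $p=1$, and Proposition 3.3 applies again when $p\ge2$. The second bound in (9) then gives $I_p\le\vartheta I_{p-1}+o(1)$.

Since $u$ is bounded below on the window,
$$
\limsup_n\|(\beta\alpha)^p\|_2^2\le C_M\vartheta^p .
$$
By (2), $\|S\|_6$ and $\|Y\|_6$ are bounded. By Hölder's inequality, the remainder in (8) contributes at most $C_M\vartheta^{p/2}+o(1)$ to $\|R-R_0\|_1$. Letting $n\to\infty$ and then $p\to\infty$ yields
$$
\frac1n\mathbb E\sum_j|R_{jj}-(R_0)_{jj}|\to0 .
$$
Proposition 3.1 now identifies the mean empirical law of the diagonal.

**Step 3: removal of the cutoffs.** The degrees below the window, including degree one, contribute to $F$ a matrix of rank at most $CM^{-d}n+o(n)$. The degrees above it contribute a matrix with $\|\cdot\|_2^2\le CM^{-3}$.

The operator norms of $R$ and $RF$ are at most $1$. Hence the resolvent identity shows that $F\mapsto R$ is $2$-Lipschitz in Hilbert–Schmidt norm. A change of rank $r$ in $F$ changes $R$ by a matrix of rank at most $2r$ and norm at most $1$. Restoring the omitted degrees thus changes $R$ by $O(1/M)+o(1)$ in $\|\cdot\|_2$.

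Passing from Poisson to i.i.d. samples adds or deletes $o(n)$ rows and columns, which is another perturbation of rank $o(n)$. Finally let $M\to\infty$, using Propositions 3.1 and 3.2. By exchangeability, the mean empirical law is the law of $R_{11}$. ∎

### 3.3 Training error, test error, and generalization gap

For the solution of (5), at intensity $\psi$, define
$$
\mathcal Q(\tau,c)=\mathbb E\,R_u(0,0),\qquad
\mathcal P(\tau,c)=\mathbb E\big[1/R_u(0,0)\big].
$$
We omit $c$ when it is zero. Then $1-\mathcal Q$ is the limiting number of degrees of freedom per sample. The auxiliary function $c$ is a source term whose derivative generates the bias.

**Theorem 3.5 (Exact errors in fixed dimension).** Let $d\ge2$ and assume (1).

1. The noise contributions satisfy
$$
V_{\rm tr}\to\mathcal Q-\tau\partial_\tau\mathcal Q,\qquad
V_{\rm test}\to\partial_\tau(\tau\mathcal P).
$$
2. There are nonzero positive Radon measures on $(0,\infty)$ determined by
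$$
\int c\,d\mu_{\rm tr}=-\partial_\theta\mathcal Q(\tau,\theta c)\big|_{0+},\qquad
\int c\,d\mu_{\rm test}=\partial_\theta\mathcal P(\tau,\theta c)\big|_{0+}.
$$
3. Let $y$ be even, and let $Y_k$ be the mean square of its component of degree $k$. Suppose that $Y_k\sim Ak^{-1-2s}$ along even $k$, with $A>0$ and $0<s<(d+3)/2$. Then
$$
h^{-2s}B_\bullet\to\frac{A\,|S^d|\,(d-1)!}{4}\int_0^\infty r^{-d-2s}\,\mu_\bullet(dr)\in(0,\infty).
$$

The noise and bias parts of the expected generalization gap have the differences of these limits as their limits.

For example, $y(x)=|x\cdot x_0|$ has $s=3/2$. Its noiseless errors are asymptotic to the stated constants times $n^{-3/d}$.

*Proof.* Let $R=(I+FF^\top)^{-1}$. The training residual is $R\mathbf y$, and the leave-one-out residual at $x_1$ is $(R\mathbf y)_1/R_{11}$. Using $N+1$ inputs for all test quantities, we have
$$
V_{\rm tr}=\mathbb E(R^2)_{11},\qquad V_{\rm test}=\mathbb E\frac{(R^2)_{11}}{R_{11}^2}.
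$$
For a multiplier $c\ge0$, define the positive linear functionals
$$
B_{\rm tr}(c)=\mathbb E(RK_cR)_{11},\qquad B_{\rm test}(c)=\mathbb E\frac{(RK_cR)_{11}}{R_{11}^2}.
$$
Averaging the target over rotations shows that $B_\bullet=B_\bullet(c^y)$, where $c^y_k=nY_k/\dim_k$.

Now insert $\theta K_c$ in the resolvent, with $c$ continuous and compactly supported in $(0,\infty)$. Theorem 3.4 and Proposition 2.2 give $\mathbb ER_{11}\to\mathcal Q$ and $\mathbb E[1/R_{11}]\to\mathcal P$. We have
$$
\gamma\partial_\gamma R=R-R^2\quad(\theta=0),\qquad \partial_\theta R=-RK_cR .
$$
The second derivatives of both expectations, in $\log\gamma$ at $\theta=0$ and in $\theta\in[0,1]$, are locally bounded uniformly in $n$. This follows from Proposition 2.2, the bounds on $\|K_c\|_p$, and exchangeability. First derivatives therefore converge, including the right derivative at $\theta=0$. This proves claim 1. By the Riesz representation theorem, it also gives the measures in claim 2, with $B_\bullet(c)\to\int c\,d\mu_\bullet$.

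It remains to control very low and very high frequencies. For a unit harmonic $e$ of even degree $k$,
$$
|RS_Xe|^2\le\langle S_Xe,RS_Xe\rangle=\min_b\big\{|b|^2+|S_Xe-Fb|^2\big\}.
$$
Choose either $b=0$ or the weights of Proposition 2.1 for $e/T_k$ on the neuron sample. These weights are independent of the inputs. We obtain
$$
B_{\rm tr}(c)\le C\,\big\|c\min(1,\bar t^{-2})\big\|_1 .\tag{10}
$$
Suppose $\|c\|_1+\|c\|_2$ is bounded. Then so is $\mathbb E(RK_cR)_{11}^2\le C\|K_c\|_2^2$. Hölder's inequality and Proposition 2.2 give, for every $\zeta\in(0,1)$,
$$
B_{\rm tr}(c)\le C,\qquad B_{\rm test}(c)\le C_\zeta B_{\rm tr}(c)^{1-\zeta},\tag{11}
$$
where the right side is also evaluated with $N+1$ inputs.

We have $h^{-2s}c^y_k\le C(h(k+1))^{-d-2s}$. Apply (10) and (11) to the indicator of a dyadic block $h(k+1)\asymp r\le1$. That block contributes at most
$$
Cr^{-d-2s}\,r^{(2d+3)(1-\zeta)}
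$$
to $h^{-2s}B_\bullet$. The exponent is positive for small $\zeta$, because $2s<d+3$. The frequencies $hk>M$ contribute at most $CM^{-2s(1-\zeta)}$. Both tails thus vanish uniformly in $n$.

On compact frequency ranges, $h^{-2s}c_k^y$ converges uniformly to $\frac14A|S^d|(d-1)!\,r^{-d-2s}$. This proves the convergence and finiteness in claim 3.

For positivity, take $c\ge1$ on a band containing at least $2n$ harmonics. All predictors lie in the span of $n$ features, so $B_{\rm test}(c)\ge1$. Thus $\mu_{\rm test}\ne0$, and (11) gives $\mu_{\rm tr}\ne0$. ∎

## 4 Comparison with Gaussian Equivalence

Set $c=0$. The Gaussian deterministic equivalents of Section 1.3 replace $\mathcal K_\rho[u]$ in (5) by the constant $\kappa$ solving
$$
\rho\kappa=1+\int\frac{u\kappa}{u+\kappa}\,d\nu .
$$
They predict $\mathcal Q_G=1-D_G/\psi$ and $\mathcal P_G=1/\mathcal Q_G$, where $D_G\in(0,\min(1,\psi))$ solves
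$$
D=\int\frac{(\psi-D)(1-D)t^2}{1+(\psi-D)(1-D)t^2}\,d\nu .\tag{12}
$$
By scaling, this equation is
$$
\log\tau=\Lambda(D):=C_a+\log(\psi-D)+\log(1-D)-a\log D .\tag{13}
$$
Write $\mathcal V=\mathcal Q-\tau\partial_\tau\mathcal Q$ for the true limit of $V_{\rm tr}$, and $\mathcal V_G$ for its Gaussian counterpart.

**Theorem 4.1 (Failure in every fixed dimension).** Let $d\ge2$. For all $\psi,\tau>0$,
$$
\mathcal P\mathcal Q>1=\mathcal P_G\mathcal Q_G .
$$
Moreover, there is no nonempty open set of $(\psi,\tau)$ on which $\mathcal V=\mathcal V_G$.

*Proof.* We first show that $R_u(0,0)$ is not almost surely constant. For any $j$ and $\epsilon$, with positive probability the ball of radius $\epsilon$ contains $j$ vertex-disjoint Poisson simplices surrounding the origin. Average their barycentric weights, and subtract the result from $\delta_0$ to obtain $b$. Then $|b|^2\le1+1/j$ and $|\hat b(\xi)|\le\min(2,\epsilon^2|\xi|^2)$. Hence
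$$
1/R_u(0,0)\le|b|^2+\int u|\hat b|^2d\nu\le1+1/j+C\epsilon^3 .
$$
The essential supremum of $R_u(0,0)$ is therefore $1$.

If $R_u(0,0)=1$ almost surely, the same would hold for each truncation $u'$ of $u$. This would force $R_{u'}\delta_0=\delta_0$, and so $K_{u'}\delta_0=0$, contradicting $\int u'd\nu>0$. Strict Jensen inequalities now give
$$
\mathcal P\mathcal Q>1,\qquad \mathbb E[-\log R_u(0,0)]>-\log\mathcal Q .\tag{14}
$$

Suppose $\mathcal V=\mathcal V_G$ on an open rectangle. The function $\mathcal Q$ is analytic in $\tau$ by Vitali's theorem, since it is a limit of averages of functions $\tau/(\tau+x)$ with $x\ge0$. The function $\mathcal Q_G$ is analytic by (13). For each $\psi$ in an interval, $(\mathcal Q-\mathcal Q_G)/\tau$ is therefore constant on $(0,\infty)$. Letting $\tau\to\infty$ shows that $\mathcal Q=\mathcal Q_G$ for these $\psi$.

Splitting $F$ into low and high degrees gives
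$$
n^{-1}\mathbb E\operatorname{tr}(I-R)\le C\|\min(1,T^2)\|_1\le C\tau^{-1/a}.
$$
We may thus integrate in $\tau$ and pass to the limit:
$$
\frac1n\mathbb E\log\det(I+FF^\top)\to\mathcal F(\psi):=\int_\tau^\infty D_G\,\frac{d\tau'}{\tau'}
=\int_0^{D_G}\big(\Lambda(D)-\log\tau\big)\,dD .
$$
Differentiation gives $\mathcal F'(\psi)=-\log\mathcal Q_G$.

On the other hand, adding an input increases the log-determinant by minus the logarithm of the new diagonal entry of $R$. Theorem 3.4 and Fatou's lemma give
$$
\mathcal F(\psi_2)-\mathcal F(\psi_1)\ge\int_{\psi_1}^{\psi_2}\mathbb E[-\log R_u(0,0)]\,d\psi .
$$
This contradicts (14). ∎

**Theorem 4.2 (Exponentially small discrepancy).** For $(\psi,\tau)$ in a compact subset of $(0,\infty)^2$, there is $C$, independent of $d$, such that
$$
|\mathcal Q-\mathcal Q_G|\le Cd\,(16/27)^{d/12},\qquad
|\mathcal V-\mathcal V_G|\le C\sqrt d\,(16/27)^{d/24}.
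$$

*Proof.* Put $\delta=(16/27)^{d/2}$. The sharp Hausdorff–Young inequality of Babenko and Beckner states that $\|\check u\|_{L^4}^4\le\delta\|u\|_{L^{4/3}}^4$ (Beckner, 1975).

**Step 1: one sample.** Let $u$ be a bounded spectrum. Write $m=m_u$, $\kappa=\mathcal K_\rho[u]$, and $\bar m=\rho\,\mathbb ER_u(0,0)$. We claim that
$$
\int um\,d\nu=\rho-\bar m,\qquad \rho\kappa\le1+\|u\|_{L^1},\qquad \|m-\bar m\|_{L^2}\le\rho^{3/2},\tag{15}
$$
$$
\|um(1-\bar m\kappa)\|_{L^2}\le\rho^{3/2}\delta^{1/2}\|u\|_{L^{4/3}}^2\|u\|_{L^2}.\tag{16}
$$
By Proposition 3.1, it suffices to work with symbols on the sphere and pass to the limit. The first relation in (15) is $\operatorname{tr}(RK_u)=\operatorname{tr}(I-R)$. The second follows from the trial weights $b=Se/\rho$ in the proof of Proposition 3.2. The third was noted after (3).

For (16), put $g=u-uS^*RSu$. Then $0\preceq g\preceq u$ and $\mathbb Eg=um\kappa$. Adding a sample point $z'$ changes $g(z,z)$ by $-g(z,z')^2/(1+g(z',z'))$.

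The Poisson Poincaré inequality bounds a variance by the expected integral of the squared add-one change (Last and Penrose, 2018, Theorem 18.7). Together with rotation invariance, it gives
$$
\operatorname{Var}g(z,z)\le\frac\rho n\,\mathbb E\iint g(z,z')^4\le\frac\rho n\iint u(z,z')^4\longrightarrow\rho\|\check u\|_{L^4}^4 .
$$
The second inequality holds because the entrywise squares of the kernels satisfy $0\preceq g^{\circ2}\preceq u^{\circ2}$, by the Schur product theorem.

Since $RSu=Sg$, Mecke's formula shows that $mu$ has kernel $\rho\,\mathbb E[g(z,z')/(1+g(z,z))]$. It also gives $\bar m=\rho\,\mathbb E[1/(1+g(z,z))]$. Thus $um(1-\bar m\kappa)$ has kernel
$$
\rho\operatorname{Cov}\Big(\frac1{1+g(z,z)},\,g(z,z')\Big).
$$
Cauchy–Schwarz and $\|g\|_2\le\|u\|_2$ prove (16).

**Step 2: the coupled system.** Let $\epsilon=\delta^{1/6}$. Delete the frequencies $\nu\le\epsilon$ from both $F$ and $t$. This is a perturbation of rank $(\epsilon+o(1))n$, so it changes $\mathcal Q$ by $O(\epsilon)$. Proposition 3.2 and Theorem 3.4 apply unchanged, with the window restricted to $\nu>\epsilon$.

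Because $\epsilon^{-1/d}$ is an absolute constant, the truncated spectrum satisfies
$$
\|t^2\|_{L^1}\le Cd,\qquad \|t^2\|_{L^2}^2+\|t^2\|_{L^{4/3}}^4\le C/\epsilon .
$$
The same bounds hold for $u$ and $v$. Set
$$
H=\frac{t^2}{t^2+\kappa_X\kappa_W}=um_u=vm_v,\qquad D=\int H\,d\nu .
$$
By (15), $\bar m_X=\psi-D$ and $\bar m_W=1-D$.

For either sample, we have $\int H|1-\bar m\kappa|\,d\nu\le C\epsilon$. On $\{\nu\le\epsilon^{-2}\}$, this follows from (16) and Cauchy–Schwarz, since $\delta^{1/2}\epsilon^{-2}=\epsilon$. On the complement, use
$$
um|1-\bar m\kappa|\le u|m-\bar m|+\rho^2u^2,
$$
together with (15) and $\|u\mathbf 1_{\nu>\epsilon^{-2}}\|_{L^2}\le C\epsilon$.

Let $\bar H=\bar m_X\bar m_Wt^2/(1+\bar m_X\bar m_Wt^2)$. Since $\bar m_X\kappa_X\le Cd$,
$$
|H-\bar H|\le H\,|1-\bar m_X\kappa_X\bar m_W\kappa_W|
\le H|1-\bar m_X\kappa_X|+Cd\,H|1-\bar m_W\kappa_W| .
$$
Restoring the deleted frequencies changes $\int\bar H\,d\nu$ by at most $\epsilon$. Hence $D$ solves (12) up to an error $Cd\epsilon$. The right side of (12) decreases in $D$, so $|D-D_G|\le Cd\epsilon$. This proves the first bound.

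Both $\mathcal Q$ and $\mathcal Q_G$ have second derivatives in $\log\tau$ bounded independently of $d$. For $\mathcal Q$, this follows from its representation by the functions $\tau/(\tau+x)$. For $\mathcal Q_G$, it follows from $|\Lambda'|\ge1$ and $|\Lambda''|\le|\Lambda'|^2$. A difference quotient with step of order $\sqrt{d\epsilon}$ gives the second bound. ∎

## 5 Conclusion

In fixed dimension $d\ge2$, ReLU random feature regression at proportional width and sample size reduces to two coupled Poisson kernel problems. Equation (5) determines the limiting training error, test error, and generalization gap, including the constants in the scaling law.

The Gaussian theory treats the leverage of a sample point as deterministic. In the true model that leverage remains random, so the Gaussian formulas have an error that does not vanish with the width. For the degrees of freedom and the noise part of the training error, this discrepancy is exponentially small in the dimension.

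Nonuniform input densities, deep frozen features, the ridgeless limit, and the bias constant for targets with $s\ge(d+3)/2$ are not treated here.

## References

- G. W. Anderson and B. Farrell (2014). Asymptotically liberating sequences of random unitary matrices. *Adv. Math.* 255.
- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- W. Beckner (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102.
- P. Biane (1998). Processes with free increments. *Math. Z.* 227.
- C. Bordenave (2008). Eigenvalues of Euclidean random matrices. *Random Structures & Algorithms* 33.
- L. Defilippis, B. Loureiro and T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. *NeurIPS*.
- D. Gross (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57.
- H. Hu, Y. M. Lu and T. Misiakiewicz (2024). Asymptotics of random feature regression beyond the linear scaling regime. Preprint.
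- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel (2020). Implicit regularization of random feature models. *ICML*.
- T. Kim (2026). Loop corrections in random feature models: training error and generalization gap. arXiv:2604.12827.
- G. Last and M. Penrose (2018). *Lectures on the Poisson Process*. Cambridge University Press.
- A. Maloney, D. A. Roberts and J. Sully (2022). A solvable model of neural scaling laws. Preprint.
- S. Mei and A. Montanari (2022). The generalization error of random features regression: precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.* 75.
- M. Mézard, G. Parisi and A. Zee (1999). Spectra of Euclidean random matrices. *Nucl. Phys. B* 559.
- D. Oliveira and E. Paquette (2026). Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
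- A. Rudi and L. Rosasco (2017). Generalization properties of learning with random features. *NeurIPS*.
- J. B. Simon, D. Karkada, N. Ghosh and M. Belkin (2024). More is better: when infinite overparameterization is optimal and overfitting is obligatory. *ICLR*.
- P. Sollich and A. Halees (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation* 14.
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- U. M. Tomasini, A. Sclocchi and M. Wyart (2022). Failure and success of the spectral bias prediction for Laplace kernel ridge regression: the case of low-dimensional data. *ICML*.
- D. Voiculescu (2000). The coalgebra of the free difference quotient and free probability. *Int. Math. Res. Not.*
- D. Wu, L. Chen, T. Misiakiewicz and M. Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
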